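# Exact Reciprocity and Sharp Constants for Primal and Dual Level Sets in Linear and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a conic optimization problem with $m$ equations over a pointed closed convex cone $C$ in a finite-dimensional normed space. Suppose that its optimal value is finite and that its level sets are bounded and different from $\{0\}$. Freund proved that the maximum norm $R_\epsilon$ of the primal $\epsilon$-level set and the inscribed radius $r_\delta$ of the dual $\delta$-level set satisfy $\tau\min\{\epsilon,\delta\}\le R_\epsilon r_\delta\le\epsilon+\delta$, where $\tau$ is the min-width of $C^*$. We obtain an exact and invertible formula for $r_\delta$ by replacing the norm of a primal point with the length of the longest $C$-increasing path to it. We then find, for every cone, norm, and $m$, the largest constant $\gamma_{m+1}\ge\tau$ that can replace $\tau$. In the Euclidean norm it equals $(m+1)^{-1/2}$ for linear programs with more than $m$ variables, and it is at least $(2m+2)^{-1/4}$ for semidefinite programs of any order. We also prove that
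$$R_\epsilon r_\delta\ \ge\ (2\sqrt2-2)\min\{\gamma_{m+1}\epsilon,\ \gamma_m\delta\},$$
where the numerical factor is best possible over all cones and norms. For linear programs in any norm and semidefinite programs in Schatten norms the factor can be dropped, and the bound is then the exact worst case.

**Key words.** conic optimization, duality, level sets, min-width, semidefinite programming

**AMS subject classifications.** 90C05, 90C22, 90C25, 90C46

## 1. Introduction and motivation

We study the dual pair
$$\begin{array}{llll}P:& z^*:=&\inf_x& c^Tx\\ &&\text{s.t.}& Ax=b,\\ &&& x\in C,\end{array}\qquad\qquad\begin{array}{lll}D:&\sup_{y,s}& b^Ty\\ &\text{s.t.}& A^Ty+s=c,\\ && s\in C^*,\end{array}$$
where $C$ is a pointed closed convex cone in an $n$-dimensional normed space $X$, and $A:X\to\Re^m$ with $m\ge1$. Let $R_\epsilon$ be the largest norm of an $\epsilon$-optimal solution of $P$. Let $r_\delta$ be the largest distance from a $\delta$-optimal dual slack $s$ to the boundary of $C^*$. Freund [4, Theorem 3.2] showed that if $z^*$ is finite and $0<R_\epsilon<\infty$, then there is no duality gap and
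$$\tau\cdot\min\{\epsilon,\delta\}\ \le\ R_\epsilon\cdot r_\delta\ \le\ \epsilon+\delta. \tag{1.1}$$
Here $\tau=\tau_{C^*}$ is the min-width of $C^*$, that is, the largest radius of a ball in $C^*$ whose center has norm one. In the Euclidean norm, $\tau=n^{-1/2}$ for $\Re^n_+$ and $\tau=N^{-1/2}$ for positive semidefinite matrices of order $N$. The two sides of (1.1) therefore drift apart as the dimension grows.

Two observations about linear programming (LP) suggest that more is true.

*Observation 1.* For fixed $\delta$, the right inequality of (1.1) gives one upper bound on $r_\delta$ for each primal level $\epsilon$. One may ask whether the best of these bounds is exact. For LP in the $1$-norm it is, as we will see.

*Observation 2.* The $1$-norm is maximized over a bounded LP level set at a vertex. A vertex has at most $m+1$ positive coordinates, so its $1$-norm and $2$-norm differ by a factor of at most $\sqrt{m+1}$. The Euclidean constant for LP is thus controlled by the number of equations.

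For a general cone and norm, no linear function plays the part of the $1$-norm. The correct substitute is a concave function $\ell$, the length of a longest increasing path. With it, (1.1) becomes an identity (Theorem 3.2). The identity leads to our main result, Theorem 3.4, which strengthens the left inequality of (1.1) for the original quantities $R_\epsilon$ and $r_\delta$. Theorem 3.5 shows that the new constants are sharp. In the Euclidean norm, and under the hypotheses of (1.1), the constants compare as follows.

| Cone | Constant in (1.1) | Best constant with $m$ equations |
|---|---|---|
| $\Re^n_+$, $m<n$ | $n^{-1/2}$ | $(m+1)^{-1/2}$ |
| semidefinite of order $N$, $m<N(N+1)/2$ | $N^{-1/2}$ | $\lfloor(\sqrt{8m+9}-1)/2\rfloor^{-1/2}$ |
| second-order in $\Re^n$, $m\le n-2$ | $2^{-1/2}$ | $1$ |
| any $C\subset C^*$ | $\tau$ | at least $\max\{\tau,(m+1)^{-1/2}\}$ |

Level-set geometry underlies the analysis of the primal-dual hybrid gradient method by Xiong and Freund [9, 10], and (1.1) is used in [10, Appendix D]. We know of no sharper version for general cones. For LP, Allamigeon et al. [1, Theorem 4.2] proved a coordinatewise analogue: when $\epsilon=\delta$, the product of the largest $x_j$ and the largest $s_j$ on the two level sets lies in $[\epsilon,2\epsilon]$. Corollary 3.6 extends this to all directions and all pointed cones, for bounded primal level sets. Peña and Roshchina [6] relate several measures of interiority for homogeneous conic systems, with equalities for cone-induced norms.

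Several of our tools are classical. The first formula of Theorem 3.2 is a conic counterpart of the formula for the support function of a level set [8, Theorem 13.5]. Inclusions like those of Corollary 3.6 are known for the level sets of a convex function and its Legendre transform; see [2]. The function $\ell$ is an antinorm in the sense of [7], and it replaces the linear approximation of the norm used in the proof in [4]. The dimension count for faces is the one behind the rank bound of Barvinok [3] and Pataki [5].

Section 2 states the results for LP, and section 3 states them for general cones. Section 4 evaluates the new constants and proves their sharpness. The remaining proofs are in section 5.

**Notation.** The dual norm on $X^*$ is $\|\cdot\|_*$, and $B^*(s,r)$ is its closed ball with center $s$ and radius $r$. The polar of $Q\subset X$ is $Q^\circ=\{v\mid v^Tx\le1\ \forall x\in Q\}$. For $1\le p\le\infty$ we put $1/q=1-1/p$. The tolerances $\epsilon$ and $\delta$ are always positive.

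## 2. Primal-dual geometry of level sets for linear optimization

Let $C=\Re^n_+$ and let $z^*$ be finite. The level sets are
$$\begin{aligned}P_\epsilon&:=\{x\in C\mid Ax=b,\ c^Tx\le z^*+\epsilon\},\\ D_\delta&:=\{s\in C^*\mid s=c-A^Ty\text{ for some }y\text{ with }b^Ty\ge z^*-\delta\}.\end{aligned}\tag{2.1}$$
Put $R_\epsilon:=\sup_{x\in P_\epsilon}\|x\|_p$ and $r_\delta:=\sup_{s\in D_\delta}\min_js_j$. For $p=1$, each of these two functions determines the other.

**Theorem 2.1.** *Let $p=1$, and suppose that $0<R_\epsilon<\infty$ for some $\epsilon$. Then for all $\epsilon,\delta,\theta>0$,*
$$r_\delta=\inf_{\eta>0}\frac{\eta+\delta}{R_\eta},\qquad R_\epsilon=\inf_{\eta>0}\frac{\epsilon+\eta}{r_\eta},\qquad \sup_{0<\eta<\theta}R_\eta\, r_{\theta-\eta}=\theta.$$

By the last identity, the supremum of $\|x\|_1\min_js_j$ over feasible pairs with duality gap at most $\theta$ is exactly $\theta$. The central path argument in [4, section 1] guarantees $\theta/n$.

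**Theorem 2.2.** *Let $1\le p\le\infty$ and $1\le m<n$. If $0<R_\epsilon<\infty$, then*
$$\min\left\{\frac{\epsilon}{(m+1)^{1/q}},\ \frac{\delta}{m^{1/q}}\right\}\ \le\ R_\epsilon\cdot r_\delta\ \le\ \epsilon+\delta.$$
*For all such $p,m,n$ and all $\epsilon,\delta$, the left side is the infimum of $R_\epsilon r_\delta$ over these instances.*

The corresponding lower bound in (1.1) is $n^{-1/q}\min\{\epsilon,\delta\}$. Both theorems are derived from the conic results at the end of the next section.

## 3. Conic optimization with a norm on $X$

For a general cone we again define $P_\epsilon$ and $D_\delta$ by (2.1), and we set
$$R_\epsilon:=\sup_{x\in P_\epsilon}\|x\|,\qquad r_\delta:=\sup\{r\ge0\mid B^*(s,r)\subset C^*\text{ for some }s\in D_\delta\}.$$

**Assumption A.** The cone $C\neq\{0\}$ contains no line, $z^*$ is finite, and $0<R_\epsilon<\infty$ for some $\epsilon>0$.

This is the hypothesis of (1.1); the cases $R_\epsilon=0$ and $R_\epsilon=\infty$ are treated in [4]. The sets $P_\epsilon$ share a recession cone, and $P_\epsilon=\{0\}$ only if the feasible region is $\{0\}$. Hence Assumption A gives $0<R_\epsilon<\infty$ for every $\epsilon$, and $P$ has an optimal solution $x^*$. Since there is no duality gap, $D_\delta$ agrees with the dual level set of [4].

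**Definition 3.1.** *The length of $x\in C$ is*
$$\ell(x):=\sup\Big\{\sum_{i=1}^j\|x^i\|\ \Big|\ j\ge1,\ x^i\in C,\ \sum_{i=1}^jx^i=x\Big\},$$
*and $L_\epsilon:=\sup_{x\in P_\epsilon}\ell(x)$. The pair $(C,\|\cdot\|)$ is flat if $\ell$ is the restriction to $C$ of a linear functional.*

Thus $\ell(x)$ is the supremum of the lengths of polygonal paths from $0$ to $x$ with all steps in $C$. For $r\ge0$, summing over the steps shows that
$$B^*(s,r)\subset C^*\iff s^Tx\ge r\|x\|\ \ \forall x\in C\iff s^Tx\ge r\ell(x)\ \ \forall x\in C. \tag{3.1}$$
Applying this to a unit vector $s$ that attains the min-width gives
$$\|x\|\le\ell(x)\le\|x\|/\tau\qquad\text{for }x\in C. \tag{3.2}$$
The function $\ell$ is nonnegative, positively homogeneous, and superadditive. It is therefore concave, and $\ell(x)\le\ell(x+x')$ for $x,x'\in C$.

**Theorem 3.2.** *Under Assumption A, the following hold for all $\epsilon,\delta,\theta>0$:*

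(i) $\displaystyle r_\delta=\inf_{\eta>0}\frac{\eta+\delta}{L_\eta}$ *and* $\displaystyle L_\epsilon=\inf_{\eta>0}\frac{\epsilon+\eta}{r_\eta}$;

(ii) $\min\{\epsilon,\delta\}\le L_\epsilon\cdot r_\delta\le\epsilon+\delta$;

(iii) $\sup_{0<\eta<\theta}L_\eta\, r_{\theta-\eta}=\theta$.

Part (ii) and (3.2) imply (1.1). However, (3.2) compares $\ell$ with the norm at a single point, whereas we only need to compare their suprema over a set defined by few equations.

**Definition 3.3.** *A $k$-section of $C$ is a nonempty bounded set $S=\{x\in C\mid Gx=h\}$, where $G:X\to\Re^k$ is linear and $h\ne0$. Write $R(S):=\max_{x\in S}\|x\|$ and $L(S):=\sup_{x\in S}\ell(x)$. The $k$th section width of $C$ is*
$$\gamma_k=\gamma_k(C):=\inf\{R(S)/L(S)\mid S\text{ is a }k\text{-section of }C\}.$$

Like $\tau$, these constants do not depend on the data $(A,b,c)$. A $k$-section is also a $(k+1)$-section, so (3.2) gives $1\ge\gamma_1\ge\gamma_2\ge\dots\ge\tau$. Put
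$$\kappa:=\min\{\gamma_{m+1}\epsilon,\ \gamma_m\delta\}.$$

**Theorem 3.4.** *Under Assumption A, for all $\epsilon,\delta>0$:*

(i) $R_\epsilon\cdot r_\delta\ge\gamma_{m+1}\min\{\epsilon,\delta\}$;

(ii) $R_\epsilon\cdot r_\delta\ge(2\sqrt2-2)\,\kappa$;

(iii) $R_\epsilon\cdot r_\delta\ge\kappa$ *if $(C,\|\cdot\|)$ is flat.*

**Theorem 3.5.** (i) *Fix a pointed closed convex cone $C\ne\{0\}$, a norm, $m\ge1$, and $\epsilon,\delta>0$. The infimum of $R_\epsilon r_\delta$ over all instances with $m$ equations that satisfy Assumption A is at most $\kappa$. It equals $\kappa$ if $\epsilon\le\delta$ or if $(C,\|\cdot\|)$ is flat.*

(ii) *No number larger than $2\sqrt2-2$ makes Theorem 3.4(ii) valid for all cones and norms, even with $n=3$ and $m=2$.*

In particular, $\gamma_{m+1}$ is the largest constant that can replace $\tau$ in (1.1), for each cone, norm, and $m$. For a pair that is not flat and for $\epsilon>\delta$, we locate the worst case only within the factor $2\sqrt2-2\approx0.83$.

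The proof of Theorem 3.2 also relates the level sets direction by direction. Define the symmetric convex sets
$$\begin{aligned}\hat P_\epsilon&:=\{x^1-x^2\mid x^1,x^2\in C,\ x^1+x^2\in P_\epsilon\},\\ \hat D_\delta&:=\{s^1-s^2\mid s^1,s^2\in C^*,\ s^1+s^2\in D_\delta\}.\end{aligned}$$

**Corollary 3.6.** *Under Assumption A, $\operatorname{cl}\hat D_\delta=\bigcap_{\eta>0}(\eta+\delta)\hat P_\eta^\circ$, and*
$$\min\{\epsilon,\delta\}\,\hat P_\epsilon^\circ\ \subset\ \operatorname{cl}\hat D_\delta\ \subset\ (\epsilon+\delta)\,\hat P_\epsilon^\circ.$$

For $C=\Re^n_+$ and $\epsilon=\delta$, restricting these inclusions to a coordinate axis gives the estimate of [1] quoted in section 1.

*Proof of Theorems 2.1 and 2.2.* Section 4.2 shows that $\Re^n_+$ with the $p$-norm is flat, with $\ell(x)=\|x\|_1$ and $\gamma_k=k^{-1/q}$ for $k\le n$. By (3.1), the two definitions of $r_\delta$ agree. For $p=1$ we have $L_\epsilon=R_\epsilon$, so Theorem 2.1 follows from Theorem 3.2. Theorem 2.2 follows from Theorems 3.2(ii), 3.4(iii), and 3.5(i). ∎

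## 4. On the section widths

Throughout this section, $C\ne\{0\}$ is a pointed closed convex cone.

### 4.1. General bounds

Let $\nu$ be the largest number such that $\|x+x'\|\ge\nu\|x-x'\|$ for all $x,x'\in C$. By (3.2), $\tau\le\nu\le1$. In the Euclidean norm, $\nu=1$ whenever $C\subset C^*$, and the value of $\nu$ for a product of cones is the smallest of its values for the factors. For example, it is the same for a product of any number of exponential cones as for one of them.

**Proposition 4.1.** (i) *$\gamma_k\ge\nu/k$ for every norm, and $\gamma_k\ge\nu/\sqrt k$ for a Euclidean norm.*

(ii) *$\gamma_k=\tau$ for $k\ge n$.*

*Proof.* (i) Let $S=\{x\in C\mid Gx=h\}$ be a $k$-section, and let $\sum_ix^i\in S$ with $x^i\in C$. The linear program
$$\max\Big\{\sum_i\lambda_i\|x^i\|\ \Big|\ \sum_i\lambda_iGx^i=h,\ \lambda\ge0\Big\}$$
is feasible at $\lambda=(1,\dots,1)$ and is bounded above by $L(S)$. It has a basic optimal solution, with at most $k$ positive entries. Hence $S$ contains a point $w^1+\dots+w^k$ with $w^i\in C$ and $\sum\|w^i\|\ge\sum\|x^i\|$.

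For every choice of signs, $R(S)\ge\|\sum w^i\|\ge\nu\|\sum\pm w^i\|$. Some choice gives $\|\sum\pm w^i\|\ge\max_i\|w^i\|\ge k^{-1}\sum\|w^i\|$. In the Euclidean case, averaging the squared norm over all signs gives a choice with $\|\sum\pm w^i\|\ge(\sum\|w^i\|^2)^{1/2}\ge k^{-1/2}\sum\|w^i\|$. Now take the supremum over the families $(x^i)$.

(ii) Let $H$ be the convex hull of the unit vectors of $C$, and let $\bar x$ have least norm in $H$. Then $\ell(\bar x)\ge1$, so $\bar x\ne0$ and $\{\bar x\}$ is a $k$-section. Thus $\gamma_k\le\|\bar x\|$. Separating $H$ from the open ball of radius $\|\bar x\|$ about $0$ gives $s$ with $\|s\|_*=1$ and $s^Tx\ge\|\bar x\|$ on $H$. By (3.1), $\|\bar x\|\le\tau$. ∎

So $\tau$ is the best constant in (1.1), for every cone and norm, once $m\ge n-1$. The tightness example in [4, section 4.1] has $m=n$.

### 4.2. Exact values for flat pairs

**Lemma 4.2.** *Let $S=\{x\in C\mid Gx=h\}$, where $G:X\to\Re^k$ is linear.*

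(i) *If $S$ is a $k$-section, $x\in C$, and $Gx=\lambda h$ with $\lambda\le0$, then $x=0$.*

(ii) *Every extreme point of $S$ lies in a face of $C$ of dimension at most $k$.*

(iii) *If $x$ lies in a face of $C$ of dimension at most $k$, then $\gamma_k\ell(x)\le\|x\|$.*

*Proof.* (i) Take $x^0\in S$. The vector $x-\lambda x^0$ lies in $C$ and in the kernel of $G$, so it vanishes because $S$ is bounded. Since $C$ is pointed, $x=0$.

(ii) Let $x\in S$ lie in the relative interior of the face $F$. If $\dim F>k$, the span of $F$ contains some $d\ne0$ with $Gd=0$. Then $x\pm\lambda d\in S$ for small $\lambda$, so $x$ is not extreme.

(iii) A decomposition in $C$ of a point of a face $F$ uses only vectors of $F$. Hence the length function of $F$ is the restriction of $\ell$. If $\dim F\le k$ and $0\ne x\in F$, then $\{x\}$ is a $k$-section of $F$. It therefore suffices to prove that $\gamma_k(C)\le\gamma_k(F)$ for every face $F\neq\{0\}$. Every proper face lies in a proper exposed face, so by induction on $\dim C$ we may assume that $F=\{x\in C\mid w^Tx=0\}$ with $w\in C^*$.

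Let $T=\{x\in F\mid Gx=h\}$ be any $k$-section of $F$, and define
$$T_j:=\{x\in C\mid Gx+j(w^Tx)h=h\}\supset T,\qquad j=1,2,\dots.$$
Fix $R'>R(T)$. We claim that for large $j$ all points of $T_j$ have norm less than $R'$. Otherwise, along a subsequence, there are $x^j\in T_j$ with $\|x^j\|\ge R'$ and $u^j:=x^j/\|x^j\|\to u$. We have
$$Gu^j=\lambda_jh,\qquad\lambda_j:=1/\|x^j\|-j\,w^Tu^j\le1/R'.$$
Since $h\ne0$, the numbers $\lambda_j$ converge to some $\lambda\le1/R'$. Then $j\,w^Tu^j$ is bounded, so $u\in F$, and $Gu=\lambda h$. Part (i), applied to $F$, gives $\lambda>0$. Thus $u/\lambda\in T$ has norm at least $R'$, a contradiction.

For large $j$, then, $T_j$ is a $k$-section of $C$, and $\gamma_k(C)\le R'/L(T_j)\le R'/L(T)$. Let $R'\downarrow R(T)$ and take the infimum over $T$. ∎

**Proposition 4.3.** *If $(C,\|\cdot\|)$ is flat, then*
$$\gamma_k=\inf\{\|x\|/\ell(x)\mid x\ne0\text{ lies in a face of }C\text{ of dimension at most }k\}.$$

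*Proof.* The inequality $\le$ is Lemma 4.2(iii). For the reverse, the linear function $\ell$ attains $L(S)$ at an extreme point $x$ of a $k$-section $S$. Then $R(S)/L(S)\ge\|x\|/\ell(x)$, and Lemma 4.2(ii) applies. ∎

Suppose that a linear functional $a$ agrees with the norm on every extreme ray of $C$. Writing $x\in C$ as a sum of vectors on extreme rays gives $\|x\|\le a^Tx\le\ell(x)$, and then (3.1) gives $\ell(x)=a^Tx$. The following pairs are therefore flat.

*The nonnegative orthant with any norm.* Here $\ell(x)=\sum_j\|e_j\|x_j$, where the $e_j$ are the coordinate vectors. The faces of dimension at most $k$ consist of vectors with at most $k$ positive entries. For the $p$-norm, Hölder's inequality gives $\gamma_k=\min\{k,n\}^{-1/q}$.

*The real semidefinite cone of order $N$ with the Schatten $p$-norm.* Here $\ell$ is the trace. The smallest face containing a matrix of rank $\rho$ has dimension $\rho(\rho+1)/2$. Consequently,
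$$\gamma_k=\rho_k^{-1/q},\qquad\rho_k:=\min\Big\{N,\Big\lfloor\frac{\sqrt{8k+1}-1}{2}\Big\rfloor\Big\}\le\sqrt{2k}.$$

*The second-order cone $\{(x_0,\tilde x)\in\Re^n\mid\|\tilde x\|_2\le x_0\}$, $n\ge2$, with the Euclidean norm.* Here $\ell(x)=\sqrt2\,x_0$. Every nonzero proper face is a ray, so $\gamma_k=1$ for $k<n$.

### 4.3. The bounds are tight

The following proofs use Theorems 3.2 and 3.4, whose proofs do not depend on this subsection.

*Proof of Theorem 3.5(i).* Let $S=\{x\in C\mid Ax=b\}$ be an $m$-section, and take $c=0$. Then $P_\eta=S$ for all $\eta>0$. Theorem 3.2(i) gives $r_\delta=\delta/L(S)$, so $R_\epsilon r_\delta=\delta R(S)/L(S)$.

Next let $S$ be an $(m+1)$-section. After a change of basis in $\Re^{m+1}$, we may write $S=\{x\in C\mid Ax=0,\ c^Tx=1\}$ with $A:X\to\Re^m$. For the instance $(A,0,c)$, Lemma 4.2(i) shows that $z^*=0$ and $P_\eta=\{\lambda x\mid x\in S,\ 0\le\lambda\le\eta\}$. Hence $L_\eta=\eta L(S)$, $r_\delta=1/L(S)$, and $R_\epsilon r_\delta=\epsilon R(S)/L(S)$.

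Both families satisfy Assumption A, so the infimum is at most $\kappa$. The equality statements follow from Theorem 3.4(i) and (iii), since $\kappa=\gamma_{m+1}\epsilon$ when $\epsilon\le\delta$. ∎

*Proof of Theorem 3.5(ii).* Let $\zeta=\sqrt2-1$ and $M\ge2$. Let $C\subset\Re^3$ be generated by the four vectors $(1,0,\pm1)$ and $(1,\pm1,\zeta)$, and put
$$\|(x_0,x_1,x_2)\|:=\max\{|x_0|,\ M^2|x_1|,\ M|x_2|\}.$$
The first two generators have norm $M$ and the other two have norm $M^2$. A linear functional that dominates the norm at the generators dominates it on $C$, and hence dominates $\ell$. Thus, on $C$,
$$\ell(x)\le M^2x_0\qquad\text{and}\qquad\ell(x)\le\frac{M^2(x_0+x_2)}{\sqrt2}+Mx_0\le\frac{M^2+3M}{\sqrt2}\,\|x\|. \tag{4.1}$$
The second bound gives $\gamma_3\ge\sqrt2/(M^2+3M)$.

A point in a face of dimension at most $2$ has the form $\alpha(1,0,\pm1)+\beta(1,\pm1,\zeta)$, with $\alpha,\beta\ge0$ and independent signs. It satisfies
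$$x_0\le2|x_1|+|x_2|\le(M+2)\|x\|/M^2.$$
The maximum of $x_0$ over a $2$-section is attained at such a point, by Lemma 4.2(ii). The first bound in (4.1) now gives $\gamma_2\ge1/(M+2)$. With $m=2$, $\epsilon=M-1$, and $\delta=\sqrt2$, it follows that $\kappa\ge(\sqrt2-o(1))/M$ as $M\to\infty$.

Consider $\min\{x_0\mid x_1=0,\ x_2=1,\ x\in C\}$. Its feasible points are $(1+\eta,0,1)$ with $\eta\ge0$, so $z^*=1$ and $R_\epsilon=M$. The feasible point with $\eta=\sqrt2$ equals
$$\frac1{2\zeta}(1,1,\zeta)+\frac1{2\zeta}(1,-1,\zeta).$$
Hence $L_{\sqrt2}\ge M^2/\zeta$, and Theorem 3.2(i) gives $r_\delta\le2\sqrt2\,\zeta/M^2$. Therefore $R_\epsilon r_\delta/\kappa\le2\zeta+o(1)=2\sqrt2-2+o(1)$. ∎

## 5. Proofs of main results

Assumption A is in force throughout this section. Since the level sets are bounded,
$$d\in C,\quad Ad=0,\quad d\ne0\quad\Longrightarrow\quad c^Td>0. \tag{5.1}$$

We prove the basic duality statement for an arbitrary seminorm $f$ on $X$, as this also yields Corollary 3.6. Define $\ell^f$ and $L^f_\eta$ as in Definition 3.1 with $f$ in place of the norm, and put
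$$r^f_\delta:=\sup\{r\ge0\mid\text{some }s\in D_\delta\text{ satisfies }s^Tx\ge rf(x)\ \forall x\in C\}.$$
The function $\eta\mapsto L^f_\eta$ is finite, because $f$ is at most a multiple of the norm. It is nonnegative and nondecreasing, and it is concave because $\ell^f$ is concave. Consequently,
$$L^f_\eta\le\max\{1,\eta/\epsilon\}\,L^f_\epsilon\qquad\text{for all }\eta,\epsilon>0. \tag{5.2}$$
A positive number divided by zero is read as $+\infty$.

**Lemma 5.1.** *For every seminorm $f$ and all $\epsilon,\delta>0$,*
$$r^f_\delta=\inf_{\eta>0}\frac{\eta+\delta}{L^f_\eta}\ \ge\ \frac{\min\{\epsilon,\delta\}}{L^f_\epsilon}.$$
*Moreover, a number $r\ge0$ satisfies $r\le r^f_\delta$ if and only if*
$$r\,\ell^f(x)\le c^Tx-z^*+\delta\qquad\text{for every feasible }x. \tag{5.3}$$

*Proof.* Denote the infimum by $\bar r$. The lower bound on $\bar r$ follows from (5.2), and it shows that $\bar r>0$. By the definition of $L^f_\eta$, condition (5.3) is equivalent to $r\le\bar r$. It remains to prove that $r^f_\delta=\bar r$.

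Suppose that $s\in D_\delta$, with multiplier $y$, satisfies $s^Tx\ge rf(x)$ on $C$. Then for feasible $x$,
$$r\ell^f(x)\le s^Tx=c^Tx-b^Ty\le c^Tx-z^*+\delta.$$
Hence $r^f_\delta\le\bar r$.

Conversely, let $0<r<r'<\bar r$. Let $Z\subset\Re^m\times\Re$ be the convex hull of the compact set
$$\{(Ax,\ c^Tx-rf(x))\mid x\in C,\ \|x\|=1\}\ \cup\ \{(-b,\ \delta-z^*)\}.$$
Every point of $Z$ has the form $(Ax-tb,\alpha)$, where $x\in C$, $t\ge0$, and
$$\alpha\ge\sigma-r\ell^f(x),\qquad\sigma:=c^Tx+t(\delta-z^*).$$
Here $(x,t)\ne(0,0)$, because $C$ is pointed.

Suppose that $Ax=tb$. We claim that $\sigma>0$ and $r'\ell^f(x)\le\sigma$. If $t>0$, then $x/t$ is feasible, so $\sigma\ge t\delta$, and (5.3) for $r'$ gives the second inequality. If $t=0$, then $\sigma>0$ by (5.1). In that case (5.3) gives
$$r'\lambda\,\ell^f(x)\le r'\ell^f(x^*+\lambda x)\le\lambda\sigma+\delta\qquad\text{for all }\lambda>0,$$
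and we let $\lambda\to\infty$. The claim implies $\alpha\ge(1-r/r')\sigma>0$.

The compact convex set $Z$ is thus disjoint from the closed cone $\{0\}\times(-\infty,0]$. Strict separation gives $y$ and $\beta\ge0$ such that $\beta\alpha-y^Tw>0$ for all $(w,\alpha)\in Z$. By compactness we may increase $\beta$ slightly, and then rescale so that $\beta=1$. Evaluating at the generators of $Z$ gives
$$(c-A^Ty)^Tx\ge rf(x)\ \ \forall x\in C,\qquad b^Ty>z^*-\delta.$$
So $c-A^Ty\in D_\delta$ and $r^f_\delta\ge r$. Let $r\uparrow\bar r$. ∎

*Proof of Theorem 3.2.* Take $f=\|\cdot\|$ in Lemma 5.1 and use (3.1). This proves (ii) and the first formula in (i).

In the second formula, the inequality $\le$ follows from (ii). For the reverse, concavity gives $\alpha,\beta$ such that $L_\eta\le\alpha+\beta\eta$ for all $\eta>0$, with equality at $\eta=\epsilon$. Since $L\ge0$, both $\alpha$ and $\beta$ are nonnegative. For $\xi>0$ put $\delta=(\alpha+\xi)/(\beta+\xi)$. Then $L_\eta\le(\beta+\xi)(\eta+\delta)$ for all $\eta$, so $1/r_\delta\le\beta+\xi$ and
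$$(\epsilon+\delta)/r_\delta\le L_\epsilon+\xi(1+\epsilon).$$
Let $\xi\downarrow0$.

In (iii), the inequality $\le$ again follows from (ii). Extend $L$ continuously to $\eta=0$. By (5.2), the function $L_\eta e^{-\eta/\theta}$ has a maximizer $\bar\epsilon\ge0$, and $\bar L:=L_{\bar\epsilon}>0$. For $\eta\ge0$ and $0<\xi<1$, concavity and maximality give
$$\bar L+\xi(L_\eta-\bar L)\le L_{\bar\epsilon+\xi(\eta-\bar\epsilon)}\le\bar L\,e^{\xi(\eta-\bar\epsilon)/\theta}.$$
Comparing derivatives at $\xi=0$ yields
$$L_\eta\le\bar L\,(\eta+\bar\delta)/\theta,\qquad\bar\delta:=\theta-\bar\epsilon.$$
Taking $\eta=0$ shows that $\bar\delta\ge0$. The numbers $\epsilon=(1-\xi)\bar\epsilon+\xi\theta/2$ and $\delta=(1-\xi)\bar\delta+\xi\theta/2$ are positive and sum to $\theta$. Concavity gives $L_\epsilon\ge(1-\xi)\bar L$, and (i) gives $r_\delta\ge(1-\xi)\theta/\bar L$. Let $\xi\downarrow0$. ∎

We now prove the three parts of Theorem 3.4.

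*Proof of Theorem 3.4(i).* Let $0\ne\bar x\in P_\epsilon$, and put $S=\{x\in C\mid Ax=b,\ c^Tx=c^T\bar x\}\subset P_\epsilon$. By (5.1), $(b,c^T\bar x)\ne0$, so $S$ is an $(m+1)$-section. Thus $\gamma_{m+1}\ell(\bar x)\le R(S)\le R_\epsilon$. It follows that
$$\gamma_{m+1}L_\epsilon\le R_\epsilon,\qquad\text{and hence}\qquad\kappa L_\epsilon\le\epsilon R_\epsilon. \tag{5.4}$$
The first inequality and Theorem 3.2(ii) give the result. ∎

For the other two parts, by Lemma 5.1 it suffices to show that every feasible $\bar x$, with $\eta:=c^T\bar x-z^*$, satisfies
$$\kappa\,\ell(\bar x)\le\omega\,(\eta+\delta)\,R_\epsilon. \tag{5.5}$$
Here $\omega=(1+\sqrt2)/2=1/(2\sqrt2-2)$ for (ii), and $\omega=1$ for (iii). From (5.2) and (5.4) we already have
$$\kappa\,\ell(\bar x)\le\eta R_\epsilon\qquad\text{whenever }\eta\ge\epsilon. \tag{5.6}$$

*Proof of Theorem 3.4(ii).* If $b=0$, then $z^*=0$ and $\bar x\in(\eta/\epsilon)P_\epsilon$, using (5.1) when $\eta=0$. Then (5.5) follows from (5.4). We may therefore assume that $b\ne0$ and, by (5.6), that $\eta<\epsilon$.

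Let $K:=\{x\in C\mid Ax\in\Re b\}$. On $K$ define linear functions $t$, $g$, and $\mu$ by
$$Ax=t(x)b,\qquad g(x):=c^Tx-z^*t(x),\qquad\mu(x):=g(x)/\epsilon-t(x).$$
Then $t(x^*)=1$, $g(x^*)=0$, and $\mu(x^*)=-1$. For $x\in K$ and large $\lambda$, the vector $x+\lambda x^*$ is a positive multiple of a feasible point. Hence $g\ge0$ on $K$. Furthermore,
$$x\in K,\quad\mu(x)\le0\quad\Longrightarrow\quad t(x)\ge0\ \text{ and }\ x\in t(x)P_\epsilon. \tag{5.7}$$
Indeed, the hypothesis gives $0\le g(x)\le\epsilon t(x)$. If $t(x)>0$, then $x/t(x)\in P_\epsilon$. If $t(x)=0$, then $x=0$ by (5.1).

Put $\Lambda:=\omega(\eta+\delta)$ and $\beta:=1/(\Lambda-\eta)>0$. Since $\omega^2-\omega=1/4$,
$$(\Lambda-\eta)(\Lambda-\delta)=\tfrac14(\eta+\delta)^2+\eta\delta\ge2\eta\delta.$$
Therefore
$$\eta+1/\beta=\Lambda\qquad\text{and}\qquad\delta(1+2\beta\eta)\le\Lambda. \tag{5.8}$$

*Case 1. Some $x\in K$ satisfies $\mu(x)>\beta g(x)$.* Then $\mu(x)>0$, and we scale $x$ so that $\mu(x)=1-\eta/\epsilon$. This gives $g(x)<1/\beta$ and $\mu(x+\bar x)=0$. Hence
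$$t(x+\bar x)=(g(x)+\eta)/\epsilon\le\Lambda/\epsilon.$$
By (5.7) and (5.4),
$$\kappa\,\ell(\bar x)\le\kappa\,\ell(x+\bar x)\le\kappa\Lambda L_\epsilon/\epsilon\le\Lambda R_\epsilon.$$

*Case 2. $\mu\le\beta g$ on $K$.* For $x\in K$ put $\lambda=\max\{\mu(x),0\}$, so that $\lambda\le\beta g(x)$. Since $\mu(x+\lambda x^*)\le0$, (5.7) gives
$$\|x\|\le\|x+\lambda x^*\|+\lambda\|x^*\|\le(t(x)+2\lambda)R_\epsilon\le(t(x)+2\beta g(x))R_\epsilon.$$
The set
$$S:=\{x\in K\mid t(x)+2\beta g(x)=1+2\beta\eta\}$$
contains $\bar x$, and all its points have norm at most $(1+2\beta\eta)R_\epsilon$. The condition $Ax\in\Re b$ amounts to $m-1$ linear equations, so $S$ is an $m$-section of $C$. By (5.8),
$$\kappa\,\ell(\bar x)\le\delta\gamma_mL(S)\le\delta R(S)\le\delta(1+2\beta\eta)R_\epsilon\le\Lambda R_\epsilon.$$

In either case (5.5) holds. ∎

*Proof of Theorem 3.4(iii).* Now $\ell$ is linear, so (5.5) with $\omega=1$ is an affine inequality in $\bar x$. The feasible region is closed and convex and contains no line. Each of its points is therefore a convex combination of extreme points plus a recession direction [8, Theorem 18.5].

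An extreme point with $\eta\ge\epsilon$ satisfies (5.5) by (5.6). An extreme point with $\eta<\epsilon$ satisfies $\gamma_m\ell(\bar x)\le\|\bar x\|\le R_\epsilon$, by Lemma 4.2(ii) and (iii). Hence $\kappa\ell(\bar x)\le\delta R_\epsilon$, and (5.5) holds again.

Finally, let $d\ne0$ be a recession direction. By (5.1), inequality (5.6) applies to $x^*+\lambda d$ for large $\lambda$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\kappa\ell(d)\le(c^Td)R_\epsilon$. Thus adding $d$ preserves (5.5), which consequently holds at every feasible point. ∎

*Proof of Corollary 3.6.* Fix $v\in X^*$ and take $f(x)=|v^Tx|$. Grouping the terms of a decomposition by the sign of $v^Tx^i$ shows that
$$L^f_\eta=\sup\{v^Tu\mid u\in\hat P_\eta\}.$$
The inequality $s^Tx\ge rf(x)$ holds on $C$ if and only if $s\pm rv\in C^*$. Taking $s^1,s^2=(s\pm rv)/2$, we see that
$$r^f_\delta=\sup\{r\ge0\mid rv\in\hat D_\delta\}.$$
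Since $r_\delta>0$, the convex set $\hat D_\delta$ has $0$ in its interior. So $v\in\operatorname{cl}\hat D_\delta$ if and only if $r^f_\delta\ge1$. By Lemma 5.1, this holds if and only if $L^f_\eta\le\eta+\delta$ for all $\eta>0$, and it holds whenever $L^f_\epsilon\le\min\{\epsilon,\delta\}$. These two statements give the identity and the inclusions. ∎

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[2] S. Artstein-Avidan and B. Slomka, *A note on Santaló inequality for the polarity transform and its reverse*, arXiv:1303.3114.

[3] A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[4] R. M. Freund, *On the primal-dual geometry of level sets in linear and conic optimization*, SIAM J. Optim., 13 (2003), pp. 1004–1013.

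[5] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[6] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, arXiv:1805.09494.

[7] V. Yu. Protasov, *Antinorms on cones: duality and applications*, Linear Multilinear Algebra, 70 (2022).

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[9] Z. Xiong and R. M. Freund, *The role of level-set geometry on the performance of PDHG for conic linear optimization*, arXiv:2406.01942, 2024.

[10] Z. Xiong and R. M. Freund, *Level-set geometry and the theoretical performance of PDHG for conic linear optimization*, arXiv:2609.19097, 2026.
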